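# A Short Analysis of Approximate Policy Iteration with Bisimulation Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Bisimulation metrics indicate which states of a Markov decision process can be merged at little cost in value. Kemertas and Jepson (2022) proved an asymptotic performance bound for approximate policy iteration with conservative updates, API($\alpha$), when states are merged under a warm-started estimate of the $\pi$-bisimulation metric. Their proof follows the exact metric as the policy moves, which calls for a perturbation theory of optimal transport costs. We give a short, self-contained proof in which the exact metric never appears. The computed metrics dominate the differences of an auxiliary value sequence, so it is enough to control the Bellman residual of that sequence. The argument yields the original theorem with its metric learning term multiplied by $1-\gamma$, and it removes the restrictions on the step size, the number of metric updates and the entropic regularization.

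## 1 Introduction

Policy iteration on a large state space requires an approximate evaluation step. A classical choice is to evaluate the policy on a partition of the states (Tsitsiklis & Van Roy, 1996). Bisimulation metrics (Ferns et al., 2004) and their on-policy versions (Castro, 2020) supply suitable partitions, because nearby states have nearby values. An on-policy metric changes with the policy, however, so an algorithm that learns both only ever holds an estimate of it.

Kemertas and Jepson (2022), henceforth KJ, analyzed this situation. Their main theorem, "API($\alpha$) with $\pi$-bisimulation", bounds the limiting suboptimality of a procedure that combines warm-started metric updates with mixture policy updates (Kakade & Langford, 2002; Scherrer, 2014). Their proof, the only one we know of, shows that the estimate stays close to the exact metric of the current policy. It relies on:

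- existence of the exact metric, and stability of transport costs in the ground metric;
- a triangle inequality for transport costs, obtained by gluing couplings;
- total variation estimates for rewards, transition kernels and Wasserstein distances;
- an aggregation bound under metric error from Kemertas and Aumentado-Armstrong (2021);
- an error propagation lemma for mixture updates.

In this paper we show that closeness to the exact metric is not needed. We pair every metric update with a Bellman update under the same policy. The resulting value function is nearly constant on the cells of the partition, and a one-line recursion bounds its Bellman residual. It is therefore an approximate fixed point of both the true and the aggregated Bellman operator, which forces their fixed points to be close. This replaces the first four items above. We also give a short proof of the fifth, so no outside result is used beyond elementary properties of Bellman operators.

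## 2 Background

### 2.1 Setting

We work with a Markov decision process $\langle \mathcal S,\mathcal A,\mathcal P,R,\gamma\rangle$ with rewards in $[0,1]$ and discount $\gamma\in[0,1)$. Throughout, $\|\cdot\|$ is the supremum norm, inequalities between functions are pointwise, and
$$H=\frac1{1-\gamma},\qquad c_n=\gamma^nH .$$
A stationary policy $\pi$ has expected reward $R_\pi$, transition kernel $\mathcal P_\pi$ and Bellman operator $T_\pi V=R_\pi+\gamma\mathcal P_\pi V$ on bounded functions. The optimality operator is $TV=\sup_\pi T_\pi V$. Their fixed points satisfy $0\le V^\pi\le V^*\le H$. States and actions may be continuous. Like KJ, we take the functions and partitions that arise to be measurable, so that the updates are defined.

We use three elementary facts.

* **(F1)** $T_\pi$ and $T$ are monotone, and adding a constant $c$ to the argument adds $\gamma c$ to the result. In particular, they are $\gamma$-contractions.
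* **(F2)** $T_\pi$ preserves the bounds $0\le V\le H$, and $T_{(1-\alpha)\pi+\alpha g}=(1-\alpha)T_\pi+\alpha T_g$.
* **(F3)** If $L$ is a $\gamma$-contraction with fixed point $V$, then $\|V-U\|\le H\|LU-U\|$ for every $U$. Indeed, $\|V-U\|\le\gamma\|V-U\|+\|LU-U\|$.

An abstraction $\Phi$ partitions $\mathcal S$ into cells, each of finite positive mass under a weighting measure $\xi$. Let $A_\Phi f(s)$ be the $\xi$-average of $f$ over the cell of $s$. The operator $A_\Phi$ is linear and $\|A_\Phi f\|\le\|f\|$. The aggregated model of $\pi$ is obtained by averaging $R_\pi$ and $\mathcal P_\pi$ over cells. Its value function $\widetilde V^\pi_\Phi$, read as a function on $\mathcal S$, is thus the fixed point of the $\gamma$-contraction $A_\Phi T_\pi$.

### 2.2 $\pi$-bisimulation Metrics

For a bounded function $d:\mathcal S\times\mathcal S\to[0,\infty)$, the metric update is
$$\mathcal F_\pi(d)(s,t)=|R_\pi(s)-R_\pi(t)|+\gamma\,W(d)\big(\mathcal P_\pi(s),\mathcal P_\pi(t)\big),$$
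where $W$ is a transport cost. Castro (2020) used the 1-Wasserstein distance, and Castro et al. (2021) used the expected distance under the independent coupling. KJ considered $p$-Wasserstein distances together with primal and dual Sinkhorn distances. Each of these is the $L^p$ norm of $d$ under some coupling, or an infimum of such norms, with $p\ge1$. By Jensen's inequality they all satisfy
$$W(d)(\mu,\nu)\ \ge\ \inf_{\omega}\int d(x,y)\,\omega(\mathrm dx,\mathrm dy),\tag{1}$$
where $\omega$ ranges over couplings of $\mu$ and $\nu$. We use no other property of $W$.

We call $\Phi$ an *$\epsilon$-aggregation under $d$* if $d(s,t)\le2\epsilon$ whenever $s\ne t$ share a cell. One may instead require each cell to have a center within distance $\epsilon$ of its other members. The proofs apply verbatim to either convention.

### 2.3 API($\alpha$) and Its Known Guarantee

Starting from any policy $\pi_0$ and from $d_{-1}=0$, the procedure of KJ repeats the following for $k=0,1,\dots$:
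$$
\begin{aligned}
&d_k=\mathcal F_{\pi_k}^{\,n}(d_{k-1}) &&\text{($n$ warm-started metric updates)},\\
&\Phi_k\text{ is an $\epsilon$-aggregation under }d_k &&\text{(aggregation)},\\
&\widetilde V_k=\widetilde V^{\pi_k}_{\Phi_k} &&\text{(evaluation)},\\
&g_k\text{ is a policy with }\|T_{g_k}\widetilde V_k-T\widetilde V_k\|\le\delta &&\text{(greedy step)},\\
&\pi_{k+1}=(1-\alpha)\pi_k+\alpha g_k &&\text{(conservative update)}.
\end{aligned}\tag{2}
$$

**Theorem 2.1 (API($\alpha$) with $\pi$-bisimulation; KJ).** *Let $W$ be the $p$-Wasserstein distance, $p\in[1,\infty)$. Suppose $n>\log\big(\frac{1-\gamma}{1+\gamma}\big)/\log\gamma$. Put $\bar c_n=(1+\gamma)c_n$ and $\alpha=\big(\bar\alpha(1-\bar c_n)(1-\gamma)/2\big)^p$, where $\bar\alpha\in(0,1]$. Then (2) satisfies*
$$\limsup_{k\to\infty}\|V^{\pi_k}-V^*\|\le\frac{\delta}{(1-\gamma)^2}+\frac{2\gamma(2\epsilon+\bar\alpha c_n)}{(1-\gamma)^3}.$$

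## 3 Theoretical Analysis

We begin with the one property of the metric update that we need, and convert it into a bound on evaluation error. We then treat the conservative step and state a strengthening of Theorem 2.1. Variants of the procedure come last. Proofs are in Appendix A.

### 3.1 On the Use of Couplings for Value Function Approximation

Say that $d$ *dominates* a bounded function $U$ if $|U(s)-U(t)|\le d(s,t)$ for all $s,t$.

**Lemma 3.1 (Domination is preserved).** *If $d$ dominates $U$, then $\mathcal F_\pi(d)$ dominates $T_\pi U$ for every policy $\pi$.*

This is the familiar inductive step in proofs that an exact bisimulation metric dominates an exact value function (Ferns et al., 2004; Castro, 2020; Castro et al., 2021; Kemertas & Aumentado-Armstrong, 2021). Those proofs keep the operator fixed and pass to the limit. We let the policy change between applications and take no limit. The dominated function is then no longer $V^\pi$, but the next lemma shows that only its residual matters.

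**Lemma 3.2 (Evaluation error from a residual).** *Let $\Phi$ be an $\epsilon$-aggregation under $d$, and let $d$ dominate $U$. For every policy $\pi$,*
$$\|V^\pi-\widetilde V^\pi_\Phi\|\le H\big(2\epsilon+2\|T_\pi U-U\|\big).$$

The case $U=V^\pi$ is the fixed-policy form of the aggregation bound of Tsitsiklis and Van Roy (1996); see Li and Bertsekas (2025) for extensions. The use of nonexpansive averaging goes back to Gordon (1995).

### 3.2 Approximate Policy Iteration with $\pi$-bisimulation

**Lemma 3.3 (One conservative step).** *Suppose $\|V^\pi-\widetilde V\|\le\eta$ and $\|T_g\widetilde V-T\widetilde V\|\le\delta$. Let $e=\delta+2\gamma\eta$ and $\pi'=(1-\alpha)\pi+\alpha g$ with $\alpha\in[0,1]$. Then*
$$\|V^*-V^{\pi'}\|\le(1-\alpha+\alpha\gamma)\|V^*-V^\pi\|+\alpha He .$$

This inequality is due to KJ. We reprove it by applying the classical monotonicity argument for $\alpha=1$ (Bertsekas & Tsitsiklis, 1996) directly to the mixture.

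**Theorem 3.4 (API($\alpha$) without parameter restrictions).** *For every $W$ satisfying (1), every $n\ge1$ and every $\alpha\in(0,1]$, the procedure (2) satisfies*
$$\limsup_{k\to\infty}\|V^{\pi_k}-V^*\|\le\frac{\delta}{(1-\gamma)^2}+\frac{2\gamma(2\epsilon+\beta c_n)}{(1-\gamma)^3},\qquad \beta=\frac{2\alpha}{1-\gamma^n}.\tag{3}$$
*Under the hypotheses of Theorem 2.1 we have $\beta\le(1-\gamma)\bar\alpha$. In particular, Theorem 2.1 holds.*

The proof applies the lemmas to $U_k=T_{\pi_k}^nU_{k-1}$. This is the evaluation recursion of modified policy iteration (Puterman & Shin, 1978). Tracking a Bellman residual along it is standard (Scherrer et al., 2015), and Vieillard et al. (2020) combined it with mixture updates. In those works the sequence is computed and drives the greedy step. Here it appears only in the proof, where it certifies the quality of the partition.

### 3.3 Bridging Theory and Practice for Variants of the Procedure

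The default experimental setting of KJ has $\gamma=0.9$ and $n=28$, for which Theorem 2.1 requires $\alpha<3\times10^{-4}$. Their experiments use larger and decaying step sizes, dual Sinkhorn costs, and in some cases $n=1$. Theorem 3.4 and the following corollary allow these choices, although a bound is informative only when it is below the trivial value $H$. Convergence of policies below means convergence in total variation, uniformly over states.

**Corollary 3.5 (Schedules, convergent policies and cold starts).** *Let $W$ satisfy (1) and let $n\ge1$.*

*(a) If (2) uses step sizes $\alpha_k\in(0,1]$ with $\sum_k\alpha_k=\infty$, then (3) holds with $\alpha=\limsup_k\alpha_k$.*

*(b) If $\alpha\in(0,1]$ is constant and $\pi_k$ converges to $\bar\pi$, then $\|V^{\bar\pi}-V^*\|\le\delta H+4\gamma\epsilon H^2$.*

*(c) If $\alpha\in(0,1]$ is constant and the first line of (2) is replaced by $d_k=\mathcal F_{\pi_k}^{\,n}(0)$, then*
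$$\limsup_{k\to\infty}\|V^{\pi_k}-V^*\|\le\delta H^2+2\gamma(2\epsilon+\gamma^n)H^3 .$$
*If in addition $\pi_k$ converges to $\bar\pi$, then $\|V^{\bar\pi}-V^*\|\le\delta H+2\gamma(2\epsilon+\gamma^n)H^2$.*

By (a), the metric learning term vanishes when $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, even with one metric update per policy update. Part (b) supplies the convergent case, which KJ left untreated for API($\alpha$). Part (c) with $\alpha=1$ is their other performance theorem, "API with $\pi$-bisimulation", with $\gamma^n$ in place of $c_n$.

## 4 Conclusion

We proved the API($\alpha$) guarantee of Kemertas and Jepson by tracking a Bellman residual rather than a metric. Optimal transport enters only through inequality (1), which is why one argument covers all the transport costs considered. Like the original theorem, the result bounds the quality of the policies and says nothing about the number of cells. That number does depend on the choice of $W$, and perturbation bounds for the exact metric may still be useful in studying it.

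## A Proofs and Additional Results

### A.1 The main theorem

**Proof of Lemma 3.1.** For every coupling $\omega$ of $\mathcal P_\pi(s)$ and $\mathcal P_\pi(t)$,
$$|\mathcal P_\pi U(s)-\mathcal P_\pi U(t)|=\Big|\int\big(U(x)-U(y)\big)\,\omega(\mathrm dx,\mathrm dy)\Big|\le\int d(x,y)\,\omega(\mathrm dx,\mathrm dy).$$
Take the infimum over $\omega$, apply (1), multiply by $\gamma$ and add $|R_\pi(s)-R_\pi(t)|$. ∎

**Proof of Lemma 3.2.** Let $r=\|T_\pi U-U\|$. Since $U$ varies by at most $2\epsilon$ on each cell,
$$\|A_\Phi T_\pi U-U\|\le\|A_\Phi(T_\pi U-U)\|+\|A_\Phi U-U\|\le r+2\epsilon .$$
Applying (F3) to $A_\Phi T_\pi$ and to $T_\pi$ gives $\|\widetilde V^\pi_\Phi-U\|\le H(r+2\epsilon)$ and $\|V^\pi-U\|\le Hr$. Add the two. ∎

**Proof of Lemma 3.3.** Write $V=V^\pi$. By (F1),
$$T_gV\ge T_g\widetilde V-\gamma\eta\ge T\widetilde V-\delta-\gamma\eta\ge TV-e.$$
Since $TV\ge T_\pi V=V$, (F2) gives
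$$T_{\pi'}V\ \ge\ (1-\alpha)V+\alpha TV-\alpha e\ \ge\ V-\alpha e.\tag{4}$$
Apply $T_{\pi'}^{\,j}$ to the outer inequality to get $T_{\pi'}^{\,j+1}V-T_{\pi'}^{\,j}V\ge-\gamma^j\alpha e$. Summing over $j\ge1$, and then using (4) and $1+\gamma H=H$,
$$V^{\pi'}\ \ge\ T_{\pi'}V-\gamma H\alpha e\ \ge\ (1-\alpha)V+\alpha TV-\alpha He .$$
Hence $0\le V^*-V^{\pi'}\le(1-\alpha)(V^*-V)+\alpha(TV^*-TV)+\alpha He$. The claim follows because $T$ is a $\gamma$-contraction. ∎

**Proof of Theorem 3.4.** Define
$$U_{-1}=0,\qquad U_k=T_{\pi_k}^nU_{k-1},\qquad r_k=\|T_{\pi_k}U_k-U_k\| .$$
By (F2), $U_k$ and every $T_\pi U_k$ take values in $[0,H]$. So $r_k\le H$, and $T_{\pi_{k+1}}U_k-T_{\pi_k}U_k=\alpha(T_{g_k}U_k-T_{\pi_k}U_k)$ has norm at most $\alpha H$. Therefore
$$r_{k+1}=\big\|T^n_{\pi_{k+1}}(T_{\pi_{k+1}}U_k)-T^n_{\pi_{k+1}}U_k\big\|\le\gamma^n\|T_{\pi_{k+1}}U_k-U_k\|\le\gamma^n(r_k+\alpha H).\tag{5}$$
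It follows that $\limsup_k 2r_k\le 2\alpha\gamma^nH/(1-\gamma^n)=\beta c_n$.

By Lemma 3.1 and induction, $d_k$ dominates $U_k$. Lemma 3.2 then gives $\|V^{\pi_k}-\widetilde V_k\|\le H(2\epsilon+2r_k)$. By Lemma 3.3, the bounded sequence $x_k=\|V^*-V^{\pi_k}\|$ obeys
$$x_{k+1}\le(1-\alpha/H)\,x_k+\alpha He_k,\qquad e_k=\delta+2\gamma H(2\epsilon+2r_k).\tag{6}$$
Taking limits superior gives $\limsup_k x_k\le H^2\limsup_k e_k$, which proves (3).

Finally, the hypotheses of Theorem 2.1 give $\gamma^n\le\bar c_n<1$. There $\alpha$ is the $p$-th power of a number in $(0,1)$, so
$$2\alpha\le\bar\alpha(1-\bar c_n)(1-\gamma)\le\bar\alpha(1-\gamma^n)(1-\gamma).$$
This says that $\beta\le(1-\gamma)\bar\alpha$. ∎

### A.2 The variants

This subsection is not needed for Theorem 3.4. We keep the notation of its proof.

**Proof of Corollary 3.5.** (a) Inequalities (5) and (6) hold with $\alpha_k$ in place of $\alpha$. The first gives $\limsup_k2r_k\le\beta c_n$, with $\beta$ computed from $\limsup_k\alpha_k$. Fix $b>H^2\limsup_ke_k$. For all large $k$, the second gives $x_{k+1}-b\le(1-\alpha_k/H)(x_k-b)$. Since $\sum_k\alpha_k=\infty$, every tail product of these factors is zero. Hence $\limsup_kx_k\le b$.

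(b) Let $\tau_k=\sup_{0\le U\le H}\|T_{\pi_k}U-T_{\bar\pi}U\|$. For such $U$, the quantity $T_\pi U(s)$ is the integral against $\pi(s)$ of a function of the action with values in $[0,H]$. So $\tau_k\le H\sup_sD_{\mathrm{TV}}(\pi_k(s),\bar\pi(s))\to0$. The first inequality in (5) gives $r_{k+1}\le\gamma^n(r_k+\tau_k+\tau_{k+1})$. Thus $r_k\to0$, and $\bar e:=\limsup_ke_k=\delta+4\gamma\epsilon H$.

By (F3), $\|V^{\pi_k}-V^{\bar\pi}\|\le H\tau_k$. Both $V^{\pi_k}$ and $T_{\pi_{k+1}}V^{\pi_k}$ therefore tend uniformly to $V^{\bar\pi}$. Pass to the limit in the first inequality of (4), with $\pi=\pi_k$ and $\pi'=\pi_{k+1}$, and divide by $\alpha$. This yields $0\le TV^{\bar\pi}-V^{\bar\pi}\le\bar e$, and (F3) gives $\|V^*-V^{\bar\pi}\|\le H\bar e$.

(c) Take instead $U_k=T_{\pi_k}^nC$, where $C$ is the constant function $H/2$. The zero metric dominates $C$, so $d_k$ dominates $U_k$. Since $T_{\pi_k}C-C=R_{\pi_k}-\tfrac12$, we have $2r_k\le\gamma^n$. Thus (6) holds with $e_k\le\delta+2\gamma H(2\epsilon+\gamma^n)$, which gives the first bound. The second follows from the last paragraph of (b), which used only (4) and $\tau_k\to0$. ∎
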